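\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\setY}{\mathbb{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}{\mathrm{tv}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Summable forgetting in $V$-norm for nonlinear filters with an integrable weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a correctly specified hidden Markov model with an aperiodic, positive Harris recurrent signal and a strictly positive likelihood. We prove that the $V$-norm distance between two filters is summable over time, along almost every observation sequence, provided that $V$ is integrable under the invariant law $\pi$ of the signal and both initial distributions are $V$-regular for the signal. This class of initial distributions contains $\pi$-almost every point mass, does not depend on the likelihood, and cannot be enlarged if summability is to hold for all likelihoods. The stationary prior $\pi$ need not belong to it. For geometrically ergodic signals it does when $\pi(V\log V)<+\infty$. If the logarithm is replaced by a function of smaller order, there is a model in which the filters started from $\pi$ and from a point merge exponentially fast in total variation, while the difference between their estimates of $V$ is almost surely unbounded.

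\textit{Keywords:} Nonlinear filtering, hidden Markov models, $V$-norm, regeneration, Kac's formula
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\setX$ and $\setY$ be Polish spaces with their Borel $\sigma$-algebras. In a hidden Markov model (HMM), the signal $(X_n)_{n\geq0}$ is a Markov chain on $\setX$ with initial law $\mu$ and kernel $f$. Given the signal, the observations $(Y_n)_{n\geq0}$ are independent, and $Y_n$ has density $g(X_n,\cdot)$ with respect to a probability measure $\gamma$ on $\setY$. The filter started from a prior $\lambda$ is given by
\begin{equation}\label{eq:filter}
\Pi_0^\lambda(\dd x)\propto g(x,Y_0)\,\lambda(\dd x),\qquad
\Pi_n^\lambda(\dd x)\propto g(x,Y_n)\,(\Pi_{n-1}^\lambda f)(\dd x),\quad n\geq1,
\end{equation}
and the prediction filter is $\overline\Pi_n^\lambda:=\Pi_{n-1}^\lambda f$. When $\lambda=\mu$, these are the conditional laws of $X_n$ given $Y_0,\dots,Y_n$ and given $Y_0,\dots,Y_{n-1}$.

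For bounded test functions, forgetting of the prior holds in great generality. \citet[Theorem 5.2]{vH2009} proved that if the signal is aperiodic and positive Harris recurrent and $g>0$, then
\begin{equation}\label{eq:vH}
\lim_{n\to+\infty}\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_\tv=0\quad\text{a.s.},
\end{equation}
for all $\lambda$, $\tilde\lambda$ and $\mu$. See \citet{Tong2012} for an extension to more general bivariate chains. On an unbounded state space, however, \eqref{eq:vH} says nothing about the posterior mean.

\citet{GW2017}, following \citet{Whiteley2013}, therefore studied path-wise forgetting in the norm $\|m\|_V:=\sup_{|\varphi|\leq V}|m(\varphi)|$, where $V\geq1$ may be unbounded. They obtained an exponential rate under a multiplicative drift condition, local Doeblin conditions and integrability conditions on the likelihood, building on \citet{KV2008} and \citet{Douc2009}. Other results on unbounded test functions use particular model structures. \citet{Clark1999} treat the observation function in the white noise model, and \citet{CL2006} obtain convergence in mean for functions related to the observation mechanism. Wasserstein bounds are available for log-concave models \citep{Whiteley2021} and for linear ones \citep{NP2026}.

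We ask which unbounded test functions are forgotten path-wise \emph{whatever the positive likelihood may be}. Uninformative observations suggest an answer. If the signal has invariant law $\pi$ and $\pi(V)<+\infty$, then the $f$-norm ergodic theorem for Markov chains \citep[Chapter 14]{MT} gives, for $\pi$-almost all $x$ and $x'$,
\begin{gather}
\lim_{n\to+\infty}\|f^n(x,\cdot)-\pi\|_V=0,\label{eq:MT1}\\
\sum_{n\geq0}\|f^n(x,\cdot)-f^n(x',\cdot)\|_V<+\infty.\label{eq:MT2}
\end{gather}
It is not clear that either statement survives conditioning. The moments $\Pi_n^\lambda(V)$ are typically unbounded along the observation sequence, and their peaks may occur at just those times when the filter remembers its prior.

Our main result is that \eqref{eq:MT2} does survive. Under the assumptions of \eqref{eq:vH}, if $\pi(V)<+\infty$ then
\begin{equation}\label{eq:main}
\sum_{n\geq0}\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V<+\infty\quad\text{a.s.}
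\end{equation}
for all priors which are $V$-regular for the signal. In particular, for every $\pi$-integrable $\varphi$, the filter estimates of $\varphi(X_n)$ from $\pi$-almost any two starting points have a finite total discrepancy. We are not aware of \eqref{eq:main} in the literature even for $V=1$.

In contrast, \eqref{eq:MT1} does not survive: the filters started from a point and from $\pi$ need not merge almost surely in $V$-norm. For geometrically ergodic signals, we show that $\pi(V\log V)<+\infty$ rules this out for $\pi$-almost every starting point, and that the logarithm is sharp.

Section \ref{sub:defn} introduces a setup which covers both filters and prediction filters, as explained in Section \ref{sub:instances}. Section \ref{sub:statements} states the results and compares them with earlier work. Section \ref{sec:discussion} contains an application, the counterexample and some open questions. The remaining proofs are in Section \ref{sec:proofs}.

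\section{Nonnegative kernels driven by the observations}

\subsection{Definitions and assumptions}\label{sub:defn}

Let $f$ be a Markov kernel on $\setX$ and $\gamma$ a probability measure on $\setY$. We now let the likelihood depend on two consecutive states. Thus $g:\setX\times\setX\times\setY\to[0,+\infty]$ is measurable, $\int g(x,x',y)\gamma(\dd y)=1$ for all $x,x'$, and
\[
Q^y(x,\dd x'):=f(x,\dd x')\,g(x,x',y).
\]
Under $\P^\lambda$, the state $X_0$ has law $\lambda$, and for $n\geq1$ the pair $(Y_n,X_n)$ has conditional law $\gamma(\dd y)Q^y(X_{n-1},\dd x')$ given the past. We write $\LL^\lambda$ for the law of $(Y_n)_{n\geq1}$ under $\P^\lambda$, and a superscript $x$ stands for $\delta_x$. Define
\begin{equation}\label{eq:eta}
\eta_{\lambda,n}(A):=\frac{\lambda Q^{Y_1}\cdots Q^{Y_n}(A)}{\lambda Q^{Y_1}\cdots Q^{Y_n}(\setX)},\qquad n\geq0.
\end{equation}
The denominator is the density of $(Y_1,\dots,Y_n)$ under $\P^\lambda$ with respect to $\gamma^{\otimes n}$, so it is finite almost everywhere.

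Fix a measurable function $V:\setX\to[1,+\infty)$. Our assumptions are as follows.
\begin{enumerate}
\item[(A1)] $f$ is aperiodic and positive Harris recurrent, with invariant probability $\pi$.
\item[(A2)] $g(x,x',y)>0$ for all $x,x',y$.
\item[(A3)] $\pi(V)<+\infty$.
\end{enumerate}
Recall that (A1) implies $\|\lambda f^n-\pi\|_\tv\to0$ for every $\lambda$, and that it is inherited by every power of $f$ \citep[Theorems 13.0.1 and 10.4.5]{MT}.

\begin{defn}
A probability measure $\lambda$ on $\setX$ is $V$-regular if
\[
\E^\lambda\Big[\sum_{n=0}^{\tau_A-1}V(X_n)\Big]<+\infty\quad\text{whenever }\pi(A)>0,
\]
where $\tau_A:=\inf\{n\geq1:X_n\in A\}$. The set of $V$-regular measures is denoted $\M(V)$.
\end{defn}

This is the usual notion of regularity for the signal, and it does not involve $g$. It can be checked through the Foster--Lyapunov inequality
\begin{equation}\label{eq:drift}
fU+V\leq U+b\ind_C,
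\end{equation}
where $U:\setX\to[0,+\infty]$ is not identically infinite, $b<+\infty$ and $C$ is a small set. We use three facts from \citet{MT}, all valid under (A1).
\begin{enumerate}
\item[(F1)] (A3) holds if and only if \eqref{eq:drift} has a solution $(U,b,C)$, and in that case $U<+\infty$ $\pi$-a.e.\ (Theorem 14.0.1).
\item[(F2)] If \eqref{eq:drift} holds and $\pi(A)>0$, there is a constant $c(A)<+\infty$ such that $\E^x[\sum_{n<\tau_A}V(X_n)]\leq U(x)+c(A)$ for all $x$ (Theorem 14.2.3).
\item[(F3)] Every set of positive $\pi$-measure contains a set $C$ with $\pi(C)>0$ for which there are a probability measure $\nu$ with $\nu(C)=1$, an integer $m\geq1$ and constants $\epsilon_j>0$ such that
\begin{equation}\label{eq:small}
f^j(x,\cdot)\geq\epsilon_j\,\nu(\cdot),\qquad x\in C,\quad j\geq m
\end{equation}
(Theorem 5.2.2 and Section 5.4.3).
\end{enumerate}

\begin{lemma}\label{lem:drift}
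Assume (A1) and (A3). There is a set $C$ as in (F3) such that, with $f_C(x,\cdot):=\ind_{C^c}(x)f(x,\cdot)$, the function $U:=\sum_{n\geq0}f_C^nV$ is bounded on $C$ and satisfies \eqref{eq:drift} for some $b$. Moreover $\M(V)=\{\lambda:\lambda(U)<+\infty\}$, and $\delta_x\in\M(V)$ for $\pi$-almost every $x$.
\end{lemma}

\begin{proof}
Let $U_0$ be a function provided by (F1). For $K$ large, choose $C\subset\{U_0\leq K,\,V\leq K\}$ by (F3). The value $U(x)$ is the expected sum of $V(X_n)$ up to and including the first $n\geq0$ with $X_n\in C$. Hence
\begin{equation}\label{eq:Ubound}
\max\{U(x),fU(x)\}\leq\E^x\Big[\sum_{n<\tau_C}V(X_n)\Big]+K\leq U_0(x)+c(C)+K.
\end{equation}
So $U$ is finite $\pi$-a.e., and $U$ and $fU$ are bounded on $C$. Off $C$ we have $U=V+fU$, which gives \eqref{eq:drift}. The first inequality in \eqref{eq:Ubound} shows that $\lambda(U)<+\infty$ for $\lambda\in\M(V)$. The converse is (F2).
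\end{proof}

The next lemma is due to \citet[Lemma 3.7]{vH2009} for HMMs. We include a proof for the present setup. The symbol $\sim$ denotes mutual absolute continuity.

\begin{lemma}\label{lem:equiv}
Assume (A1) and (A2). Then $\LL^\lambda\sim\LL^\pi\sim\gamma^{\otimes k}\otimes\LL^\pi$ for every probability measure $\lambda$ and every $k\geq1$.
\end{lemma}

\begin{proof}
By (A2), $\lambda Q^{y_1}\cdots Q^{y_k}\sim\lambda f^k$ for all $y_1,\dots,y_k$. Therefore
\begin{equation}\label{eq:finite_equiv}
\LL^\lambda\sim\gamma^{\otimes k}\otimes\LL^{\lambda f^k}.
\end{equation}
Taking $\lambda=\pi$ gives the second equivalence. Suppose that $\LL^\lambda(A)=0$, and let $A_k$ be the set of sequences $z$ for which $\gamma^{\otimes k}\{y:(y,z)\in A\}>0$. By \eqref{eq:finite_equiv}, $\LL^{\lambda f^k}(A_k)=0$, and $A\setminus(\setY^k\times A_k)$ is $\LL^\mu$-null for every $\mu$. Thus
\[
\LL^\mu(A)\leq\LL^{\mu f^k}(A_k)\leq\|\mu f^k-\lambda f^k\|_\tv,
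\]
which tends to $0$ as $k\to+\infty$.
\end{proof}

Consequently, a statement about the observations which holds almost surely under one $\P^\mu$ does so under all of them. We then simply write ``a.s.''

\subsection{Instances of the general setup}\label{sub:instances}

Consider the HMM of Section \ref{sec:intro}, with a likelihood $g(x,y)>0$.
\begin{description}
\item[Filters] Take $g(x,x',y)=g(x',y)$. Then $\Pi_n^\lambda$ is given by \eqref{eq:eta} with initial measure $\Pi_0^\lambda$. Since $\int\lambda(g(\cdot,y)U)\gamma(\dd y)=\lambda(U)$, Lemma \ref{lem:drift} shows that if $\lambda\in\M(V)$, then $\Pi_0^\lambda\in\M(V)$ for $\gamma$-almost every value of $Y_0$. By Lemma \ref{lem:equiv}, the law of $(Y_n)_{n\geq0}$ is equivalent to $\gamma\otimes\LL^\pi$ for every $\mu$. So \eqref{eq:main} follows from Theorem \ref{thm:main} below and Fubini's theorem.
\item[Prediction filters] Take $g(x,x',y)=g(x,y)$ and increase the index of each observation by one. Then $\overline\Pi_n^\lambda=\eta_{\lambda,n}$.
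\end{description}

\subsection{Statements of the main results}\label{sub:statements}

\begin{thm}\label{thm:main}
Assume (A1)--(A3). Then for all $\lambda,\tilde\lambda\in\M(V)$,
\begin{equation}\label{eq:sum}
\sum_{n\geq0}\|\eta_{\lambda,n}-\eta_{\tilde\lambda,n}\|_V<+\infty\quad\text{a.s.}
\end{equation}
Conversely, if $\tilde\lambda\in\M(V)$ and $\lambda$ is a probability measure for which \eqref{eq:sum} holds when $g\equiv1$, then $\lambda\in\M(V)$.
\end{thm}

Thus, for a given $V$-regular $\tilde\lambda$, summability without observations is equivalent to almost sure summability under every positive likelihood. The converse part is an elementary fact about Markov chains, included to show that $\M(V)$ is the right class.

The second theorem concerns the stationary prior. We call $f$ \emph{geometrically ergodic} if (A1) holds and $\beta_n:=\int\pi(\dd x)\|f^n(x,\cdot)-\pi\|_\tv$ tends to zero geometrically fast. Under (A1), this integrated form is equivalent to the usual definition \citep{NT1982}.

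\begin{thm}\label{thm:LlogL}
\begin{enumerate}
\item[(a)] If $f$ is geometrically ergodic and $\pi(V\log V)<+\infty$, then $\pi\in\M(V)$. Hence, under (A2), \eqref{eq:sum} holds for $\lambda=\pi$ and every $\tilde\lambda\in\M(V)$.
\item[(b)] Let $\Phi:[1,+\infty)\to[1,+\infty)$ be nondecreasing, with $\Phi(v)=o(\log v)$ as $v\to+\infty$. There exist an HMM on countable spaces with an irreducible, geometrically ergodic signal and a positive likelihood, a weight $V$ with $\pi(V\Phi(V))<+\infty$, and a state $o$, such that
\[
\limsup_{n\to+\infty}\big[\Pi_n^\pi(V)-\Pi_n^{o}(V)\big]=+\infty\quad\text{a.s.}
\]
In this model $\|\Pi_n^\pi-\Pi_n^o\|_\tv\to0$ geometrically fast, uniformly over all observation sequences, and $\E^\pi\|\Pi_n^\pi-\Pi_n^o\|_V\to0$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:main} rests on two propositions, which involve an auxiliary condition.
\begin{enumerate}
\item[(R)] There exist a measurable function $(x,y)\mapsto s^y(x)\in[0,1]$, a probability kernel $y\mapsto\nu^y$, a set $C$ with $\pi(C)>0$, a measurable function $U:\setX\to[0,+\infty]$ and a constant $c\geq1$ such that:
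\begin{enumerate}
\item for all $x$ and $y$, $Q^y(x,\cdot)\geq s^y(x)\nu^y(\cdot)$, where $s^y>0$ on $C$ and $\nu^y(C)=1$;
\item $fU+V\leq U+c\bar s$, where $\bar s(x):=\int s^y(x)\gamma(\dd y)$.
\end{enumerate}
\end{enumerate}

\begin{prop}\label{prop:regen}
Assume (A1)--(A3) and (R). Then \eqref{eq:sum} holds for all probability measures $\lambda,\tilde\lambda$ with $\lambda(U)+\tilde\lambda(U)<+\infty$.
\end{prop}

\begin{prop}\label{prop:skeleton}
Assume (A1)--(A3), let $C$, $m$ and $U$ be as in Lemma \ref{lem:drift} and (F3), and put $h:=2m$. The kernels $Q^{y_1}\cdots Q^{y_h}$, $y\in\setY^h$, define a model as in Section \ref{sub:defn}, with signal kernel $f^h$ and reference measure $\gamma^{\otimes h}$. This model satisfies (A1)--(A3), and it satisfies (R) with a function which differs from $U$ by a bounded function.
\end{prop}

Most of the work goes into Proposition \ref{prop:regen}. We draw two independent copies of the signal from its conditional law given the observations, and bound the $V$-norm distance by the $V$-mass of those pairs which have not regenerated together. In the stationary model, the argument behind Kac's formula \citep{Kac1947} bounds the expected total of this mass between two common regenerations by $2\pi(V)$. This bound involves no quantitative property of $g$. Two stopping arguments then carry it over to an arbitrary regular prior.

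Several of the tools are borrowed. Regeneration by splitting is due to \citet{Nummelin1978} and \citet{AN1978}. Cancellation between two copies on the product space is the device of \citet{KV2008} and \citet{Douc2009}. A stationary pair of conditionally independent copies is used by \citet[Section 2]{vH2009}.

\subsubsection*{Comparison with \citet{GW2017}}

Their drift condition requires $QV/V$ to be arbitrarily small outside local Doeblin sets, on an event of probability greater than $2/3$. They also require logarithmic moments of the Doeblin constants and of the operator norm. Theorem \ref{thm:main} needs none of this. It applies to signals which are not geometrically ergodic, and to any $\pi$-integrable weight.

On the other hand, their theorem gives an exponential rate, permits a misspecified observation law, and can cover weights with $\pi(V)=+\infty$ when the likelihood is sufficiently informative. We allow only the initial law to be misspecified. Neither result contains the other.

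\subsubsection*{Comparison with \citet{vH2009}}

Our assumptions on the model are those of \eqref{eq:vH}. For regular priors we strengthen convergence to summability, and total variation to the $V$-norm. The second improvement cannot be deduced from a total variation estimate and the integrability of $V$: in Theorem \ref{thm:LlogL}(b), exponential forgetting in total variation holds for every observation sequence, and yet an integrable test function is not forgotten.

\section{Discussion}\label{sec:discussion}

The first example below shows how little has to be checked in order to apply Theorem \ref{thm:main}. The second proves Theorem \ref{thm:LlogL}(b).

\subsection{A nonlinear state-space model}

Let $\setX=\R^d$ and
\[
X_{n+1}=F(X_n)+\Sigma(X_n)W_{n+1},
\]
where $F$ and $\Sigma$ are measurable and the $W_n$ are i.i.d. Fix $p\geq1$ and consider the following conditions.
\begin{enumerate}
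\item[(E1)] $F$ is locally bounded and $\limsup_{|x|\to+\infty}(|F(x)|-|x|)<0$.
\item[(E2)] The matrices $\Sigma(x)$ are invertible, and $\Sigma$ and $\Sigma^{-1}$ are bounded.
\item[(E3)] $W_1$ is centred, $\E|W_1|^{p+1}<+\infty$, and $W_1$ has a density which is bounded away from zero on compact sets.
\end{enumerate}
In the corresponding example of \citet{GW2017}, the limit in (E1) is $-\infty$, both noises are Gaussian, and the observation function grows at most exponentially.

\begin{prop}
Assume (E1)--(E3) and let $g$ be any strictly positive likelihood. Then \eqref{eq:main} holds with $V(x)=1+|x|^p$, for all priors with a finite moment of order $p+1$.
\end{prop}

With $p=1$, finite variances of the state noise and of the priors suffice for the difference between the two posterior means to be summable.

\begin{proof}
The transition density is bounded away from zero on bounded subsets of $\R^d\times\R^d$. So $f$ is Lebesgue-irreducible and aperiodic, and all balls are small. Put $r=p+1\geq2$. Taylor's formula gives
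\[
|z+w|^r\leq|z|^r+r|z|^{r-2}\,z\cdot w+K_r\big(|z|^{r-2}|w|^2+|w|^r\big).
\]
By (E1) there is $a>0$ such that $|F(x)|\leq|x|-a$ for large $|x|$. Since $W_1$ is centred, for such $x$,
\[
\int f(x,\dd x')|x'|^r\leq|x|^r-a|x|^{p}+K(1+|x|^{p-1}),
\]
and the left-hand side is locally bounded in $x$. Hence $U(x)=2a^{-1}|x|^r$ satisfies \eqref{eq:drift} with $C$ a large ball. As $U$ is finite everywhere and bounded on $C$, the signal is positive Harris recurrent \citep[Theorem 11.3.4]{MT}. Now (F1) gives (A3), and (F2) shows that priors with $\lambda(U)<+\infty$ are $V$-regular. Apply Theorem \ref{thm:main} as in Section \ref{sub:instances}.
\end{proof}

\subsection{Stability for point priors but not for the stationary prior}

In the following model, the stationary prior gives a very small probability to long excursions already under way at time $0$. A rare observation can make the end of such an excursion dominate the estimate of $V$.

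\begin{proof}[Proof of Theorem \ref{thm:LlogL}(b)]
We first choose the parameters. Let $d_k:=\Phi(2\cdot4^k)/k$ and $t_k:=\max\{1,d_k^{-1/2}\}$ for $k\geq1$. Then $1/k\leq d_k\to0$, so that $t_k\leq2^k$, $t_k\to+\infty$ and $t_kd_k\to0$. Choose $k_1<k_2<\cdots$ with $t_{k_j}d_{k_j}\leq2^{-j}$. Let $\gamma$ be the probability measure on $\setY=\{1,2,\dots\}$ with weights
\[
\gamma_k\propto2^{-k}+k^{-1}\ind\{k=k_j\text{ for some }j\}.
\]
These are summable because $1/k_j\leq2^{-j}$, and
\begin{equation}\label{eq:parameters}
\sum_kk\gamma_k=+\infty,\qquad\sum_k\gamma_kt_k\leq\sum_k\gamma_kt_k\,\Phi(2\cdot4^k)<+\infty.
\end{equation}

The states are $o$ and, for each $k\geq1$, the points $(k,1),\dots,(k,k),(k,+),(k,-)$. From $o$, the signal stays at $o$ with probability $1/2$ and moves to $(k,1)$ with probability $2^{-k-1}$. It moves from $(k,i)$ to $(k,i+1)$ when $i<k$. From $(k,k)$ it moves to $(k,+)$ with probability $\gamma_k/2$, and otherwise to $(k,-)$. From $(k,\pm)$ it returns to $o$.

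This chain is irreducible, aperiodic and positive recurrent, with $\pi(k,i)=2^{-k-1}\pi(o)$ for $1\leq i\leq k$. The return time to $o$ has an exponential moment, so $\|f^n(o,\cdot)-\pi\|_\tv$ decays geometrically \citep[Theorem 15.0.1]{MT}. The states with first coordinate $k$ lead to $o$ within $k+1$ steps and have total mass $(k+1)2^{-k-1}\pi(o)$. Hence $\beta_n$ also decays geometrically.

Put $V(k,+):=2^{k+1}t_k\leq2\cdot4^k$, and $V:=1$ at all other states. Since $\pi(k,+)V(k,+)=\pi(o)\gamma_kt_k/2$, \eqref{eq:parameters} gives $\pi(V\Phi(V))<+\infty$.

Let $u_k(y):=(\gamma_k+\ind\{y=k\})/4\in(0,1/2]$, so that $\gamma(u_k)=\gamma_k/2$. Define a positive likelihood with respect to $\gamma$ by
\[
g((k,+),y):=\frac{u_k(y)}{\gamma_k/2},\qquad g((k,-),y):=\frac{1-u_k(y)}{1-\gamma_k/2},
\]
and $g(x,y):=1$ for all other $x$. Then $Q^y(x,x')=f(x,x')g(x',y)$ is a Markov kernel for every $y$. It agrees with $f$, except that it moves from $(k,k)$ to $(k,+)$ with probability $u_k(y)$, and otherwise to $(k,-)$. As $\pi(x)g(x,y)=\pi Q^y(x)$, the observations are i.i.d.\ with law $\gamma$ in the stationary model. Since $(k,+)$ and $(k,-)$ both lead to $o$, we have $Q^yQ^{y'}=fQ^{y'}$, and \eqref{eq:filter} gives
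\begin{equation}\label{eq:explicit}
\Pi_n^\pi=\pi Q^{Y_n},\qquad\Pi_n^o=\delta_of^{n-1}Q^{Y_n},\qquad n\geq1.
\end{equation}
It follows that
\[
\|\Pi_n^\pi-\Pi_n^o\|_\tv\leq\|\pi-\delta_of^{n-1}\|_\tv,\qquad
\E^\pi\|\Pi_n^\pi-\Pi_n^o\|_V\leq|\pi-\delta_of^{n-1}|(fV).
\]
The first bound decays geometrically. The second tends to zero by dominated convergence, because $\delta_of^{n-1}\leq\pi/\pi(o)$.

By \eqref{eq:parameters} and the second Borel--Cantelli lemma, almost surely $Y_n\geq n$ for infinitely many $n$. Consider such an $n$. Keeping only the state $(Y_n,+)$ in \eqref{eq:explicit} gives
\[
\Pi_n^\pi(V)\geq\pi(o)\,t_{Y_n}/4.
\]
On the other hand, $f^{n-1}(o,(k,k))$ is at most $2^{-k-1}$, and it vanishes for $k\geq n$. For $k<n$ we have $u_k(Y_n)=\gamma_k/4$. Therefore
\[
\Pi_n^o(V)\leq1+\frac14\sum_k\gamma_kt_k<+\infty.
\]
Since $t_k\to+\infty$, the difference tends to $+\infty$ along these times.
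\end{proof}

In this example every point mass is $V$-regular, by Lemma \ref{lem:drift}. So the filters started from points all merge with one another in $V$-norm, and none of them merges with the filter started from $\pi$. Labelling each state $x$ by a distinct real number within distance $1$ of $V(x)$ turns this into a statement about posterior means.

\subsection{Concluding remarks}

Theorem \ref{thm:main} identifies the priors for which the distance is summable under every positive likelihood. We have not identified those for which it merely tends to zero. By \eqref{eq:vH}, all priors have this property when $V$ is bounded, and by Theorem \ref{thm:LlogL}(b) this is false for general integrable $V$.

Our proof uses correct specification twice: to obtain a stationary family of conditional laws, and to treat these laws as martingales in the time horizon. It would be interesting to find a substitute for the second property when the observations form a general ergodic process. Another question is whether (A3) can be replaced by a condition on the stationary filter alone. This would cover the situation, exhibited by \citet{GW2017}, in which the filter has moments that the signal lacks.

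\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}\label{sub:prelim}

In Sections \ref{sub:prelim} and \ref{sub:regen} we assume (A1)--(A3) and (R), and fix $\lambda$ with $\lambda(U)<+\infty$.

Put $Q_1^y(x,\cdot):=s^y(x)\nu^y(\cdot)$ and $Q_0^y:=Q^y-Q_1^y$. We add variables $R_n\in\{0,1\}$ to the model, by letting $(Y_n,R_n,X_n)$ fall in $\dd y\times\{r\}\times\dd x'$ with conditional probability $\gamma(\dd y)Q_r^y(X_{n-1},\dd x')$ given the past. This leaves the law of the signal and observations unchanged. We call $n$ a \emph{regeneration} if $R_n=1$.

Let $\P$ be the law of the stationary version of $(X_n,Y_n,R_n)_{n\in\Z}$. It is ergodic, since it can be written as a function of the stationary signal and an independent i.i.d.\ sequence. Let $\theta$ be the shift and $\G_n:=\sigma(Y_k:k\leq n)$, with $\G_\infty$ generated by all the observations. Write $\eta_n^\star:=\P(X_n\in\cdot\mid\G_n)$.

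We extend $\P^\lambda$ by drawing $(Y_k)_{k\leq0}$ from its stationary law, independently of everything else. Given $\G_0$, the law of $(Y_k)_{k\geq1}$ is $\LL^\lambda$ under $\P^\lambda$ and $\LL^{\eta_0^\star}$ under $\P$. By Lemma \ref{lem:equiv}, $\P^\lambda$ and $\P$ are therefore equivalent on $\G_\infty$, and ``a.s.'' remains unambiguous.

We use three families of $\G_n$-measurable random laws for the hidden variables $(X_k,R_k)$ up to time $n$. The first two, $P_n$ and $P_n^\lambda$, are the conditional laws given $\G_n$ under $\P$ and $\P^\lambda$. The third, $P_{j,n}$ for $j\leq n$, is proportional to
\[
\nu^{Y_j}(\dd x_j)\prod_{k=j+1}^nQ_{r_k}^{Y_k}(x_{k-1},\dd x_k),
\]
with the convention that $R_j=1$ under $P_{j,n}$. The law of $X_n$ is $\eta_n^\star$ under $P_n$ and $\eta_{\lambda,n}$ under $P_n^\lambda$. Its law under $P_{j,n}$ is denoted $\xi_{j,n}$. Since $Q_1^y(x,\dd x')$ is a function of $x$ times a measure in $x'$, the following holds almost surely.
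\begin{enumerate}
\item[($*$)] Let $j\leq n$. Under $P_n$, under $P_n^\lambda$ if $j\geq1$, and under $P_{i,n}$ if $j\geq i$, the conditional law of the hidden variables at times $j,\dots,n$, given $R_j=1$ and the hidden variables before time $j$, is $P_{j,n}$.
\end{enumerate}
Finally, set
\[
p_{j,n}:=P_n(R_j=1),\qquad q_{j,n}:=P_{0,n}(R_j=1),
\]
and for $\ell\geq0$,
\[
\kappa_\ell:=\inf_{n\geq0}P_n(R_{-\ell}=\dots=R_0=1),\qquad
\zeta_\ell:=\sup_{n\geq0}P_n(R_{-\ell}=\dots=R_0=0).
\]

\begin{lemma}\label{lem:positive}
Almost surely, $\kappa_\ell>0$ for all $\ell$, and $\zeta_\ell\to0$ as $\ell\to+\infty$.
\end{lemma}

\begin{proof}
The event $\{\eta_0^\star(C)>0\}$ has positive probability, since $\pi(C)>0$. It almost surely implies $\eta_1^\star(C)>0$, because $\eta_1^\star$ is proportional to $\eta_0^\star Q^{Y_1}\geq\eta_0^\star(s^{Y_1})\nu^{Y_1}$. By ergodicity it has probability one.

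Let $E:=\{R_{-\ell}=\dots=R_0=1\}$. Given $\G_{-\ell-1}$, the law of $(Y_k)_{k\geq-\ell}$ restricted to $E$ is
\[
\eta^\star_{-\ell-1}(s^{y_{-\ell}})\Big(\prod_{k=-\ell+1}^0\nu^{y_{k-1}}(s^{y_k})\Big)\,\gamma^{\otimes(\ell+1)}(\dd y_{-\ell},\dots,\dd y_0)\,\LL^{\nu^{y_0}}(\dd y_1,\dd y_2,\dots).
\]
All the scalar factors are positive. By Lemma \ref{lem:equiv}, this measure is equivalent to $\LL^{\eta^\star_{-\ell-1}}$, which is the unrestricted conditional law. Hence $\P(E\mid\G_\infty)>0$ a.s. The martingale $P_n(E)=\P(E\mid\G_n)$ is then strictly positive and has a strictly positive limit, so $\kappa_\ell>0$.

The sequence $\zeta_\ell$ is nonincreasing. Doob's inequality gives $\P(\zeta_\ell>t)\leq t^{-1}\P(R_{-\ell}=\dots=R_0=0)$ for $t>0$. This tends to zero by ergodicity, since $\P(R_0=1)=\pi(\bar s)>0$.
\end{proof}

By ($*$), $P_{0,n}=P_n(\cdot\mid R_0=1)$ on the hidden variables at times $0,\dots,n$. On these variables we thus have
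\begin{equation}\label{eq:domination}
P_{0,n}\leq\kappa_0^{-1}P_n,\qquad n\geq0.
\end{equation}

\begin{lemma}\label{lem:good}
Let $\alpha\in(0,1)$. For almost every observation sequence there exist $\delta\in(0,1]$ and $M\in\N$ such that the set $G:=\{k\geq1:\inf_{n\geq k}q_{k,n}\geq\delta\}$ satisfies
\[
\#(\{1,\dots,n\}\setminus G)\leq\alpha n+M\quad\text{for all }n\geq1.
\]
\end{lemma}

\begin{proof}
Let $\ell\leq k\leq n$. For $k-\ell\leq j\leq k$, ($*$) gives
\[
P_{j,n}(R_k=1)\geq P_n(R_j=R_k=1)\geq\kappa_\ell\circ\theta^k.
\]
Decompose $P_{0,n}$ according to the first regeneration in $\{k-\ell,\dots,k\}$. Using ($*$) and \eqref{eq:domination}, we obtain
\begin{equation}\label{eq:qlower}
q_{k,n}\geq(\kappa_\ell\circ\theta^k)\big(1-\kappa_0^{-1}\,\zeta_\ell\circ\theta^k\big).
\end{equation}
Consider the countably many events $\{\zeta_\ell\leq t,\ \kappa_\ell\geq t'\}$ with $\ell\in\N$ and $t,t'\in(0,1]$ rational. Fix an observation sequence for which $\kappa_0>0$, \eqref{eq:qlower} holds for all indices, and the conclusion of Birkhoff's theorem holds for all these events. Choose $t\leq\kappa_0/2$. By Lemma \ref{lem:positive} we can next choose $\ell$, and then $t'$, so that the event has probability greater than $1-\alpha$. If it occurs after shifting by $k\geq\ell$, then \eqref{eq:qlower} shows that $k\in G$ for $\delta=t'/2$. So the complement of $G$ has upper density less than $\alpha$.
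\end{proof}

\subsection{Proof of Proposition \ref{prop:regen}}\label{sub:regen}

Under a product of two of the laws above, we mark the second copy of the hidden variables with a prime. A time $k$ is a \emph{common regeneration} if $R_k=R_k'=1$. For $j<n$, define
\[
A_{j,n}:=(P_{j,n}\otimes P_{j,n})\Big[\big(V(X_n)+V(X_n')\big)\,\ind\{R_kR_k'=0\text{ for all }j<k\leq n\}\Big],
\]
and
\[
B_{j,n}:=p_{j,n}^2A_{j,n}\quad(j<n),\qquad B_{n,n}:=\eta_n^\star(V).
\]
Each $B_{j,n}$ is $\G_n$-measurable, and $B_{j,n}=B_{0,n-j}\circ\theta^j$.

\begin{lemma}\label{lem:kac}
We have $\E[\sum_{n\geq0}B_{0,n}]\leq3\pi(V)$. Consequently,
\[
\Gamma:=\sup_{k\geq1}\frac1k\sum_{j=0}^{k-1}\sum_{n\geq j}B_{j,n}<+\infty\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Let $j<0$. By ($*$), $B_{j,0}$ is the integral of $V(X_0)+V(X_0')$ with respect to $P_0\otimes P_0$ over the event that $j$ is the last common regeneration. These events are disjoint, so $\sum_{j<0}B_{j,0}\leq2\eta_0^\star(V)$. By stationarity,
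\[
\E\Big[\sum_{n\geq0}B_{0,n}\Big]=\E\Big[\sum_{j\leq0}B_{j,0}\Big]\leq3\E[\eta_0^\star(V)]=3\pi(V).
\]
The second claim follows from Birkhoff's theorem applied to $\sum_{n\geq0}B_{0,n}$.
\end{proof}

\begin{lemma}\label{lem:compare}
Almost surely, for all $1\leq k\leq n$,
\[
q_{k,n}\,\|\xi_{k,n}-\xi_{0,n}\|_V\leq\kappa_0^{-2}\sum_{j=0}^{k-1}B_{j,n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:domination}, $\xi_{0,n}(V)\leq\kappa_0^{-1}\eta_n^\star(V)<+\infty$. For $|\varphi|\leq V$, ($*$) gives
\[
q_{k,n}\big[\xi_{k,n}(\varphi)-\xi_{0,n}(\varphi)\big]=(P_{0,n}\otimes P_{0,n})\big[R_k\big(\varphi(X_n)-\varphi(X_n')\big)\big].
\]
Fix $i\in\{k,\dots,n\}$, and consider the event that $R_k=1$ and $i$ is the first common regeneration in $\{k,\dots,n\}$. It is the intersection of $\{R_i=R_i'=1\}$ with an event determined before time $i$. By ($*$), both $X_n$ and $X_n'$ have conditional law $\xi_{i,n}$ given this event, so it contributes zero.

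It remains to consider the pairs with no common regeneration in $\{k,\dots,n\}$. Time $0$ is a common regeneration, so the last one occurs at some $j\in\{0,\dots,k-1\}$. By ($*$), the contribution of a given $j$ is at most $q_{j,n}^2A_{j,n}$ in absolute value. By \eqref{eq:domination}, this is at most $\kappa_0^{-2}B_{j,n}$.
\end{proof}

Lemmas \ref{lem:kac} and \ref{lem:compare} show that $\sum_{n\geq k}\|\xi_{k,n}-\xi_{0,n}\|_V$ grows at most linearly in $k\in G$. We therefore need to control the first regeneration in $G$ under $\P^\lambda$. As $G$ depends on the whole observation sequence, we bound this time by a stopping time which involves only the regenerations. With $c$ as in (R), put
\[
\alpha:=\frac1{2c},\qquad N_n:=R_1+\dots+R_n,\qquad\sigma_M:=\inf\{n\geq1:N_n>\alpha n+M\},\quad M\in\N.
\]

\begin{lemma}\label{lem:barrier}
For every $M\in\N$,
\[
\E^\lambda[\sigma_M]\leq\E^\lambda\Big[\sum_{n<\sigma_M}V(X_n)\Big]\leq2\lambda(U)+2c(M+1).
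\]
\end{lemma}

\begin{proof}
The first inequality holds because $V\geq1$. Given the past up to time $n$, $R_{n+1}$ has mean $\bar s(X_n)$. So by (R)(b), $U(X_n)+\sum_{k<n}V(X_k)-cN_n$ is a supermartingale under $\P^\lambda$. At the time $\tau:=\min\{\sigma_M,n\}$ we have $N_\tau\leq\alpha\tau+M+1$. Optional stopping gives
\[
\E^\lambda\Big[\sum_{k<\tau}V(X_k)\Big]\leq\lambda(U)+c(M+1)+\tfrac12\E^\lambda[\tau]<+\infty.
\]
Use $\tau\leq\sum_{k<\tau}V(X_k)$ to absorb the last term, and let $n\to+\infty$.
\end{proof}

\begin{lemma}\label{lem:local}
For every $M\in\N$, almost surely,
\[
\sum_{n\geq0}P_n^\lambda\big[V(X_n)\ind\{\sigma_M>n\}\big]<+\infty
\quad\text{and}\quad
\sum_{n\geq0}\sum_{j=0}^nB_{j,n}\,P_n^\lambda(\sigma_M>j)<+\infty.
\]
\end{lemma}

\begin{proof}
The first series has finite expectation under $\P^\lambda$, by Lemma \ref{lem:barrier}. For the second, let
\[
\Gamma_N:=\sup_{k\geq1}\frac1k\sum_{j=0}^{k-1}\sum_{n=j}^NB_{j,n}.
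\]
These variables are $\G_N$-measurable, nondecreasing in $N$ and bounded by $\Gamma$. Fix $K>0$. The indices $n$ with $\Gamma_n\leq K$ form an initial segment of $\N$, so that
\[
\sum_{j=0}^{k-1}\sum_{n\geq j}\ind\{\Gamma_n\leq K\}B_{j,n}\leq Kk\quad\text{for all }k\geq1.
\]
Since $P_n^\lambda(\sigma_M>j)=\P^\lambda(\sigma_M>j\mid\G_n)$ for $j\leq n$, it follows that
\begin{align*}
\E^\lambda\Big[\sum_{n\geq0}\ind\{\Gamma_n\leq K\}\sum_{j=0}^nB_{j,n}P_n^\lambda(\sigma_M>j)\Big]
&=\E^\lambda\Big[\sum_{j=0}^{\sigma_M-1}\sum_{n\geq j}\ind\{\Gamma_n\leq K\}B_{j,n}\Big]\\
&\leq K\,\E^\lambda[\sigma_M]<+\infty.
\end{align*}
So the second series is almost surely finite on $\{\Gamma\leq K\}$. Let $K\to+\infty$ and use Lemma \ref{lem:kac}, recalling that $\P^\lambda\sim\P$ on $\G_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regen}]
Fix an observation sequence for which ($*$) and the conclusions of Lemmas \ref{lem:positive} and \ref{lem:compare} hold, that of Lemma \ref{lem:good} holds with $\alpha=1/(2c)$, and that of Lemma \ref{lem:local} holds for every $M$. Almost every sequence has these properties. Take $\delta$, $M$ and $G$ from Lemma \ref{lem:good}. They are now fixed, and
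\[
T:=\inf\{k\in G:R_k=1\}
\]
is a function of the hidden variables. By time $\sigma_M$ there have been more regenerations than times outside $G$, so $T\leq\sigma_M$.

By ($*$),
\[
\eta_{\lambda,n}=P_n^\lambda(X_n\in\cdot\,,\,T>n)+\sum_{k\in G,\,k\leq n}P_n^\lambda(T=k)\,\xi_{k,n}.
\]
Subtracting $\xi_{0,n}$ gives
\begin{align*}
\|\eta_{\lambda,n}-\xi_{0,n}\|_V
&\leq P_n^\lambda\big[V(X_n)\ind\{T>n\}\big]+P_n^\lambda(T>n)\,\xi_{0,n}(V)\\
&\quad+\sum_{k\in G,\,k\leq n}P_n^\lambda(T=k)\,\|\xi_{k,n}-\xi_{0,n}\|_V.
\end{align*}
In the second term, $\xi_{0,n}(V)\leq\kappa_0^{-1}B_{n,n}$ by \eqref{eq:domination}. In the third, apply Lemma \ref{lem:compare} with $q_{k,n}\geq\delta$, and exchange the sums over $j$ and $k$. Since $T\leq\sigma_M$ and $\delta,\kappa_0\leq1$, we obtain
\[
\|\eta_{\lambda,n}-\xi_{0,n}\|_V\leq P_n^\lambda\big[V(X_n)\ind\{\sigma_M>n\}\big]+\frac1{\delta\kappa_0^2}\sum_{j=0}^nB_{j,n}\,P_n^\lambda(\sigma_M>j).
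\]
The right-hand side is summable by Lemma \ref{lem:local}. The same argument applies to $\tilde\lambda$, with the same measures $\xi_{0,n}$, and the triangle inequality gives \eqref{eq:sum}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:skeleton}}

\begin{proof}[Proof of Proposition \ref{prop:skeleton}]
For $j\geq1$ and $y\in\setY^j$, let $g_j(x,x',y)$ be the integral of $\prod_{i=1}^jg(x_{i-1},x_i,y_i)$ against a regular conditional law of the signal given $X_0=x$ and $X_j=x'$, chosen measurably in $(x,x')$. Then $g_j$ takes values in $(0,+\infty]$, integrates to one against $\gamma^{\otimes j}$, and
\[
Q^{y_1}\cdots Q^{y_j}(x,\dd x')=f^j(x,\dd x')\,g_j(x,x',y).
\]
Taking $j=h$ gives a model which satisfies (A1)--(A3).

We verify (R)(a). Write $y=(y',y'')\in\setY^m\times\setY^m$. For $x\in C$, two applications of \eqref{eq:small} and the fact that $\nu(C)=1$ give
\begin{equation}\label{eq:twoblocks}
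Q^{y_1}\cdots Q^{y_h}(x,\dd x'')\geq\epsilon_m^2\Big[\int\nu(\dd x')\,g_m(x,x',y')\,g_m(x',x'',y'')\Big]\nu(\dd x'').
\end{equation}
The function $g_m$ need not be bounded below, so we use quantiles. Define
\begin{align*}
t'(x,y')&:=\max\big\{t\in[0,1]:\nu\{x':g_m(x,x',y')\geq t\}\geq3/4\big\},\\
t''(x'',y'')&:=\max\big\{t\in[0,1]:\nu\{x':g_m(x',x'',y'')\geq t\}\geq3/4\big\}.
\end{align*}
Both functions are measurable and strictly positive. Two sets of $\nu$-measure at least $3/4$ meet in a set of measure at least $1/2$, so the bracket in \eqref{eq:twoblocks} is at least $t'(x,y')t''(x'',y'')/2$. Thus (R)(a) holds with
\[
s^y(x):=\tfrac12\epsilon_m^2\,\ind_C(x)\,t'(x,y')\,\nu\big(t''(\cdot,y'')\big),\qquad
\nu^y(\dd x''):=\frac{t''(x'',y'')\,\nu(\dd x'')}{\nu(t''(\cdot,y''))}.
\]

We turn to (R)(b). The function $\bar s=\int s^y\gamma^{\otimes h}(\dd y)$ takes values in $[0,1]$ and is positive on $C$, so $\nu(\bar s)>0$. Iterating \eqref{eq:drift} gives
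\[
f^hU+V\leq U+b\sum_{i=0}^{h-1}f^i\ind_C.
\]
For $i<h$, \eqref{eq:small} gives $f^{2h-i}\bar s\geq\epsilon_{2h-i}\,\nu(\bar s)\ind_C$. Applying $f^i$ shows that $f^i\ind_C$ is at most a constant multiple of $f^{2h}\bar s$. So there is $c\geq1$ with $f^hU+V\leq U+cf^{2h}\bar s$. Put
\[
\widehat U:=U+c\,(2-\bar s-f^h\bar s).
\]
Then $U\leq\widehat U\leq U+2c$, and
\[
f^h\widehat U+V\leq U+c\,(2-f^h\bar s)=\widehat U+c\bar s.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:LlogL}(a)}

In this section $C$, $f_C$, $U$ and $b$ are as in Lemma \ref{lem:drift}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:regen} and \ref{prop:skeleton} show that for all $\lambda,\tilde\lambda\in\M(V)$,
\begin{equation}\label{eq:subsequence}
\sum_{k\geq0}\|\eta_{\lambda,kh}-\eta_{\tilde\lambda,kh}\|_V<+\infty,\qquad\LL^\pi\text{-a.s.}
\end{equation}
Let $1\leq j<h$. By \eqref{eq:drift},
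\[
\int\lambda Q^{y_1}\cdots Q^{y_j}(U)\,\gamma^{\otimes j}(\dd y)=\lambda f^j(U)\leq\lambda(U)+jb,
\]
and similarly for $\tilde\lambda$. Hence $\eta_{\lambda,j}$ and $\eta_{\tilde\lambda,j}$ belong to $\M(V)$ for $\gamma^{\otimes j}$-almost every value of $(Y_1,\dots,Y_j)$. Apply \eqref{eq:subsequence} to these two initial measures and the observations $Y_{j+1},Y_{j+2},\dots$. By Fubini's theorem,
\[
\sum_{k\geq0}\|\eta_{\lambda,j+kh}-\eta_{\tilde\lambda,j+kh}\|_V<+\infty,\qquad(\gamma^{\otimes j}\otimes\LL^\pi)\text{-a.s.}
\]
By Lemma \ref{lem:equiv} this also holds $\LL^\pi$-a.s. Summing over $j$ proves \eqref{eq:sum}.

For the converse, let $g\equiv1$, so that $\eta_{\lambda,n}=\lambda f^n$. By hypothesis, $\Delta:=\sum_{n\geq0}(\lambda-\tilde\lambda)f^n$ is a signed measure with $|\Delta|(V)<+\infty$. It satisfies $\Delta=\lambda-\tilde\lambda+\Delta f$. Therefore
\[
\lambda\leq\Delta-\Delta f_C+\chi,\qquad\text{where }\chi:=\tilde\lambda+\int_C|\Delta|(\dd x)f(x,\cdot).
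\]
Since $fU$ is bounded on $C$, we have $\chi(U)<+\infty$. Integrate $f_C^n\min\{V,K\}$ against both sides and sum over $n<N$. The terms involving $\Delta$ telescope, which gives
\[
\sum_{n<N}\lambda f_C^n(\min\{V,K\})\leq|\Delta|(V)+K\,|\Delta|f_C^N(\setX)+\chi(U).
\]
By Harris recurrence, $f_C^N(x,\setX)\to0$ for every $x$. Letting $N\to+\infty$ and then $K\to+\infty$ yields $\lambda(U)\leq|\Delta|(V)+\chi(U)<+\infty$. Thus $\lambda\in\M(V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LlogL}(a)]
Choose $K<+\infty$ and $\rho\in(0,1)$ with $\beta_n\leq K\rho^{2n}$ for all $n$. Splitting $V$ at the level $\rho^{-n}$ and using the invariance of $\pi$,
\[
\int\pi(\dd x)\|f^n(x,\cdot)-\pi\|_V\leq K\rho^n+2\pi\big(V\ind\{V>\rho^{-n}\}\big).
\]
The right-hand side is summable, because $\sum_{n\geq0}\ind\{V>\rho^{-n}\}\leq1+\log V/|\log\rho|$. So $\sum_n\|\delta_xf^n-\pi f^n\|_V<+\infty$ for $\pi$-almost every $x$. By Lemma \ref{lem:drift} we can choose such an $x$ with $\delta_x\in\M(V)$. The converse part of Theorem \ref{thm:main} then gives $\pi\in\M(V)$, and the direct part gives \eqref{eq:sum}.
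\end{proof}

\end{document}
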